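# Tree Sizes of Cardinality-Indexed and Dantzig–Wolfe Formulations for Random Generalized Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardinality indexing and Dantzig–Wolfe decomposition are used to shrink branch-and-bound trees. We determine how much they achieve on random generalized assignment problems with $n$ jobs, a fixed number $m$ of statistically identical agents, binding capacities, and real cost–weight pairs drawn uniformly from a convex set. Trees may branch adaptively on assignment variables and on the numbers of jobs that agents serve. With probability tending to one as $n\to\infty$, the smallest tree that proves optimality has between $n^{\tau m-1}$ and $n^{\tau m+3}$ leaves, for an explicit $\tau$ that depends neither on $m$ nor on the distribution. For the compact formulation, $\tau=\sqrt2-1$. The value is the same for the cardinality-indexed formulation, even if every node receives all valid inequalities with integer coefficients of size $n^{o(1)}$, including those that couple agents. For branch-and-price, $\tau=\sqrt7/2-1$. With all valid inequalities whose coefficients are at most $n^\alpha$, $0\le\alpha<1$, it is $\tau=\sqrt{2-\alpha^2}-1$. In each case, branching on the variables agent by agent meets the upper bound.

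*Subject classifications:* Programming: integer: branch-and-bound, cutting planes; Probability: average-case analysis.

*Area of review:* Optimization.

*Keywords:* generalized assignment; extended formulation; branch-and-price; tree size.

## 1 Introduction

The generalized assignment problem (GAP) asks for a cheapest assignment of jobs to agents with knapsack capacities. Exact methods start from one of several relaxations. The compact relaxation simply drops integrality. The cardinality-indexed formulation (CI) of Murthy and Ransbotham (2019) has a copy of each agent's variables for every *level*, that is, every possible number of jobs. Branch-and-price (Savelsbergh, 1997) convexifies each knapsack and obtains the Dantzig–Wolfe bound at every node.

Anjum, Desai and Murthy (2026) compared these relaxations at the root. They proved that (CI) describes the integer hull of an agent exactly when a configuration that they call a straddle is absent, and that adding the integer hulls of the levels always recovers the Dantzig–Wolfe bound. Every agent in the standard benchmarks turned out to have straddles. Two of their closing questions concern inequalities that couple several agents and the use of root gains inside branch-and-cut.

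Behind both questions lies the reason for adopting a stronger formulation: the hope of a smaller search tree. We determine the size of the smallest tree on random instances, up to an additive constant in an exponent that grows linearly with the number of agents.

### 1.1 Contributions

All results are for the random model of Assumption 1, with $m$ fixed and $n\to\infty$, and for branching on variables and on job counts.

**A formula for the tree size.** Suppose that every node receives all inequalities with integer coefficients at most $n^{\alpha+o(1)}$, $0\le\alpha\le1$, that are valid for its feasible assignments. Put $\varphi=\alpha^2$ if an inequality may use all capacities, and $\varphi=\alpha^2/4$ if it may use only one. Closing a share $g\in(\varphi,1]$ of the integrality gap then takes between $n^{\tau m-1}$ and $n^{\tau m+3}$ leaves, where
$$\tau=\sqrt{1+g-\varphi}-1 .$$
The lower bound holds for trees designed with full knowledge of the instance. The upper bound holds for a fixed branching order.

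**Cardinality indexing.** Level variables, exact level capacities and all cuts with small coefficients together leave the constant for proving optimality at $\sqrt2-1\approx0.414$, its value for the compact formulation. This includes the level covers, rank-type covers and principal-level inequalities of Anjum et al. (2026), and all small-coefficient inequalities that couple agents.

**Dantzig–Wolfe decomposition.** Branch-and-price, or (CI) with its level hulls, lowers the constant to $\sqrt7/2-1\approx0.323$. Arbitrary valid inequalities match this value when their coefficients may be as large as $\sqrt n$, and not with any smaller power of $n$.

**Method.** The lower bound counts feasible assignments that are *worse* than the optimum by a prescribed amount. If a node contains many of them, their average has high entropy. Part of this entropy can be exchanged for a lower cost, and what remains guarantees that no available cut is violated. Such a node cannot be a leaf.

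### 1.2 Related Literature

Lueker (1982) and Goldberg and Marchetti-Spaccamela (1984) showed that the integrality gap of a random knapsack has order $\ln^2n/n$. Dyer and Frieze (1989, 1992) proved upper bounds of this order for multidimensional knapsacks and for GAP, with algorithms that are polynomial for fixed $m$. Dey et al. (2021) deduced that branch-and-bound trees are polynomial for random packing problems with a fixed number of constraints, and Borst et al. (2023a, b) extended this to other distributions. Dey et al. (2026) analyze dual decomposition on random two-stage packing problems.

Lower bounds on trees are known for other random models, such as knapsacks with very large weights (Chvátal, 1980) and the asymmetric traveling salesman problem (Frieze, 2020). Bounding the coefficients of cuts is a standard restriction in proof complexity (Bonet et al., 1997). We know of no earlier determination of the leading term of the tree-size exponent for random GAP.

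**Relation to prior results.** Several tools are borrowed. The focus on jobs with small reduced costs comes from the gap analyses above. Entropy describes random 0/1 polytopes in Dyer et al. (1992). Volume and Fourier arguments for random subset sums appear in Lueker (1998), Borgs et al. (2001) and Borst et al. (2023b). Freezing the parts of a distribution that have low min-entropy is familiar from Göös et al. (2016).

**Organization.** Section 2 states the model and the main theorem. Section 3 reduces the analysis to a Poisson process, and Section 4 studies its subset sums. Sections 5 and 6 prove the lower and upper bounds, and Section 7 concludes.

## 2 Model and Main Result

Let $R=\{1,\dots,m\}$ and $P=\{x\in\mathbb R_+^{m\times n}:\sum_rx_{rk}=1\text{ for all }k\}$. An *assignment* is an integer point of $P$. The problem is
$$z^*=\min\Big\{c^\top x:\ x\text{ an assignment},\ \sum_kd_{rk}x_{rk}\le u_r\ \ (r\in R)\Big\},$$
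and $z_{\rm LP}$ is the value of its linear relaxation. The *slack* of $x\in P$ is the vector with entries $s_r(x)=u_r-\sum_kd_{rk}x_{rk}$. Its *count vector* has entries $\sum_kx_{rk}$.

**Assumption 1.** The number $m\ge2$ is fixed. The pairs $(c_{rk},d_{rk})$ are independent and uniform on a compact convex set $\Omega\subset\mathbb R\times[0,\infty)$ with nonempty interior. The capacities are $u_r=bn+\varrho\sum_kd_{rk}$, with constants $b\ge0$ and $0\le\varrho<1$. With $\bar b=b+\varrho\,\mathbb Ed_{11}$ and $r^\circ$ the cheapest agent for job 1,
$$\mathbb E\min_rd_{r1}<m\bar b<\mathbb E\,d_{r^\circ1}.$$

The last condition says that the capacities can be met and do bind. The assumption holds for the real-valued versions of the benchmark generators C and D. There $m\bar b=0.8\,\mathbb Ed_{11}$ equals $12$ and $40.4$, the left side is at most $35/3$ and $34$, and the right side is at least $\mathbb Ed_{11}$.

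**Cuts.** Let $\mathcal B$ be either $\{R\}$ (*joint cuts*) or the family of singletons (*single-agent cuts*). Let $\Delta=\Delta(n)\in[0,\infty]$, and assume that
$$\alpha=\lim_{n\to\infty}\min\{1,\ \ln(1+\Delta)/\ln n\}$$
exists. Put $\varphi=\alpha^2$ for joint cuts and $\varphi=\alpha^2/4$ for single-agent cuts.

A *cut* for a set $\Phi\subseteq P$ is an inequality $a^\top x\ge a_0$, with $a$ integral and $\|a\|_\infty\le\Delta$, such that for some $S\in\mathcal B$ it holds for every assignment in $\Phi$ that respects the capacities of $S$. The right-hand side is unrestricted.

For a face $\Phi$ of $P$, let $z(\Phi)$ be the minimum cost over the points of $\Phi$ that satisfy all capacities and all cuts for $\Phi$. For an integer count vector $\nu$, define $z(\Phi,\nu)$ in the same way, with two changes. The face is replaced by its points with count vector $\nu$, also in the definition of cuts. Each $u_r$ is lowered to the exact level capacity, the largest feasible load of $\nu_r$ jobs on agent $r$. An empty minimum is $+\infty$, and $z(\Phi,\nu)\ge z(\Phi)$.

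**Definition 1.** Let $z_g=z_{\rm LP}+g(z^*-z_{\rm LP})$.

(a) $T_{\min}$ is the least $T$ such that, for every $\nu$, the feasible assignments with count vector $\nu$ are covered by at most $T$ faces $\Phi$ with $z(\Phi,\nu)\ge z_g$.

(b) $T_{\rm lex}$ is the number of leaves of the tree that branches on $x_{11},\dots,x_{1n},x_{21},\dots,x_{mn}$ in this order and stops at a face $\Phi$ as soon as $z(\Phi)\ge z_g$.

Thus $T_{\min}$ charges nothing for branching on counts, and $T_{\min}\le T_{\rm lex}$.

**Theorem 1.** *Let Assumption 1 hold, fix $g$ with $\varphi<g\le1$, and let $\tau=\sqrt{1+g-\varphi}-1$. With probability tending to one,*
$$n^{\tau m-1}\le T_{\min}\le T_{\rm lex}\le n^{\tau m+3}.$$
*If $\alpha=0$, the upper bound holds without any cuts.*

**Corollary 1.** *Under Assumption 1, consider trees that branch on the variables $x_{rk}$, on the variables of (CI), or on arbitrary partitions of the count vectors. For each relaxation in Table 1, with probability tending to one, the smallest such tree that proves optimality has between $n^{\tau m-1}$ and $n^{\tau m+3}$ leaves.*

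Table 1: The constant $\tau$ for proving optimality.

| Relaxation at every node | $\tau$ |
|---|---|
| Compact formulation | $\sqrt2-1$ |
| (CI), with any valid inequalities whose coefficients on the assignment variables are integers of size $n^{o(1)}$ | $\sqrt2-1$ |
| Dantzig–Wolfe, or (CI) with its level hulls | $\sqrt7/2-1$ |
| All valid inequalities with integer coefficients of size at most $n^\alpha$, $0\le\alpha<1$ | $\sqrt{2-\alpha^2}-1$ |

*Proof.* Fix $\nu$. The level variables of (CI) become constants, and each copy of $x_{rk}$ equals $x_{rk}$ or $0$. Every node therefore becomes a face $\Phi$, possibly empty. Every point feasible for $z(\Phi,\nu)$ lifts to a point of the node's relaxation, so the tree has at least $T_{\min}$ leaves.

For the third row, use single-agent cuts with $\Delta=\infty$. Then $z(\Phi)$ is the Dantzig–Wolfe bound. Indeed, a random feasible load of agent $r$ with mean $x_{r\cdot}$ extends to a random assignment with mean $x$: send each remaining job to another agent with probabilities proportional to $x$. Now apply Theorem 1 with $g=1$. □

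**Conventions.** Write $N=\ln n$, $M=\binom m2$ and $\Gamma=2m/(m-1)$, so that $\Gamma M=m^2$. An *edge* is a pair of agents. For vectors, $|\cdot|$ is the maximum norm and $\mathbf 1_r$ is a unit vector. Constants $c,C>0$ may depend on the model and on fixed parameters, but not on $n$. A quantity is *negligible* if it is $o(N^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 3 Reduction to a Poisson Core

For $\lambda\in\mathbb R^m_+$ let $\tilde c_{rk}=c_{rk}+\lambda_rd_{rk}$. Define the reduced costs $\rho_{rk}=\tilde c_{rk}-\min_s\tilde c_{sk}$ and the Lagrangian bound $L(\lambda)=\sum_k\min_r\tilde c_{rk}-\lambda^\top u$. For $x\in P$,
$$c^\top x-L(\lambda)=\rho^\top x+\lambda^\top s(x).\tag{1}$$
Let $x^\circ$ send each job to its best agent under $\tilde c$, and let $t=s(x^\circ)$.

A job is a *core job* if its second-best agent has reduced cost at most $N^4/n$. It then lies on the edge $\{r,s\}$, $r<s$, of its two best agents, and we put $\sigma_k=n(\tilde c_{rk}-\tilde c_{sk})$. The *core* is the list of the edges and triples $(\sigma_k,d_{rk},d_{sk})$ of the core jobs, in index order.

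The function $\ell(\lambda)=\mathbb EL(\lambda)/n$ is concave, differentiable and symmetric. By Assumption 1, along the diagonal it first increases and eventually decreases. Hence $\nabla\ell(\lambda^*\mathbf 1)=0$ for some $\lambda^*>0$. With $f$ the uniform density on $\Omega$, put
$$\psi(w,w')=\int f(y-\lambda^*w,w)\,f(y-\lambda^*w',w')\,\Pr(c_{11}+\lambda^*d_{11}>y)^{m-2}\,dy,$$
$$\kappa=\iint\psi>0,\qquad\omega=\frac3{2\pi^2\kappa}.$$
The function $\psi$ is bounded and has bounded support.

The *Poisson core* $\Pi$ is defined as follows. On each edge, independently, the $\sigma_k$ form a Poisson process of rate $\kappa$ on $[-N^4,N^4]$. The weight pairs are independent with density $\psi/\kappa$, and the jobs are listed in uniformly random order. Let $N_0=N/(\ln N)^{1/3}$.

**Proposition 1.** *Let $\mathcal E_n$ be measurable sets for which $\int_{|t|\le N_0}\Pr((\Pi,t)\in\mathcal E_n)\,dt$ is negligible. With probability tending to one there is a vector $\lambda=\lambda^*\mathbf 1+o(1)$ such that:*

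*(a) $|t|\le N_0$ and $0\le z_{\rm LP}-L(\lambda)\le mN_0/n$;*

*(b) no job has three agents with reduced cost at most $N^4/n$;*

*(c) the pair formed by the core and $t$ is not in $\mathcal E_n$.*

*Proof. Step 1: the local density.* On the event that $r,s$ are the two best agents of job $k$, the density of $(\tilde c_{rk}-\tilde c_{sk},d_{rk},d_{sk})$ at $(\rho,w,w')$ is
$$\int f(y+\rho-\lambda_rw,w)\,f(y-\lambda_sw',w')\prod_{o\ne r,s}\Pr(\tilde c_{ok}>y+\rho_+)\,dy.\tag{2}$$
The sections of $\Omega$ are intervals, and each $\tilde c_{ok}$ has a bounded density. Hence (2) differs from $\psi$ by $O(|\rho|+|\lambda-\lambda^*\mathbf 1|)$ in $L^1(dw\,dw')$.

For each fixed $\lambda$ within $2N/\sqrt n$ of $\lambda^*\mathbf 1$, Poisson approximation now shows that the core is within total variation distance $n^{-1/3}$ of $\Pi$. For such $\lambda$, property (b) fails with probability $O(N^8/n)$.

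*Step 2: the multipliers.* Since the gradient vanishes, $\ell(\lambda^*\mathbf 1)-\ell(\lambda^*\mathbf 1+\delta)$ is the expected gain from reassigning a job after the multipliers change by $\delta$. A job with best agent $r$, second-best agent $s$ and difference $\rho\ge 0$ between them gains at least $(\delta_rd_{rk}-\delta_sd_{sk}-\rho)_+$. By Step 1, for small $\delta$ the expected gain is at least
$$\tfrac12\sum_{r<s}\iint(\delta_rw-\delta_sw')^2\psi-O(|\delta|^3)\ge c|\delta|^2 .$$

The difference $L(\lambda^*\mathbf 1)-L(\lambda^*\mathbf 1+\delta)$ is a sum of $n$ independent terms of size $O(|\delta|)$. Apply Hoeffding's inequality on an $n^{-2}$-net of the sphere $|\delta|=N/\sqrt n$. With probability $1-e^{-cN^2}$, the difference is positive on the whole sphere. By concavity, $L$ then has a maximizer $\lambda^{\rm LP}$ inside the sphere, and $L(\lambda^{\rm LP})=z_{\rm LP}$. Let $\lambda$ be a nearest point of $n^{-1}\mathbb Z^m$. It is one of $O((N\sqrt n)^m)$ grid points.

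*Step 3: the slack.* An optimal LP solution has zero slack, because $\lambda^{\rm LP}>0$. It differs from $x^\circ$ only on jobs whose second-best reduced cost at $\lambda$ is at most $C/n$. At a fixed grid point, the number of these jobs is binomial with bounded mean. It exceeds $N/\sqrt{\ln N}$ with probability smaller than every power of $1/n$. Hence $|t|\le N_0$. Since $-t$ is a supergradient of $L$ at $\lambda$, (a) follows.

*Step 4: the transfer.* For each $r$, choose a small cube $Q_r\subset\Omega^m$ on which agent $r$ is best by a fixed margin for all multipliers near $\lambda^*\mathbf 1$. Fix a grid point. Except with probability $e^{-cn}$, each $Q_r$ contains the data of at least $cn$ jobs, and these are not core jobs.

Condition on which jobs lie in which cubes, and on all data except the weights $d_{rk}$ of the jobs in $Q_r$, for each $r$. These weights are independent and uniform on intervals, and they enter only $t_r$, with coefficient $\varrho-1$. Thus $t$ has conditional density at most $Cn^{-m/2}$.

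Summing over the grid, the probability that some grid point has $|t|\le N_0$ and violates (b) or (c) is at most
$$CN^m\int_{|t|\le N_0}\big(\Pr((\Pi,t)\in\mathcal E_n)+2n^{-1/3}\big)\,dt+o(1)=o(1).\qquad\square$$

From now on we work with $\Pi$ and with $|t|\le N_0$. We may discard events of negligible probability and sets of vectors $t$ of negligible volume.

The *excess* of a value $z$ is $n(z-L(\lambda))/(\omega N^2)$, and the excess of a point is that of its cost. The excess of $z_{\rm LP}$ is $o(1)$. Call a variable *expensive* if its reduced cost exceeds $N^4/n$. By (1), every $x\in P$ with $s(x)\ge0$ and bounded excess satisfies
$$|s(x)|\le CN^2/n,\qquad\sum_{\text{expensive}}x_{rk}\le C/N^2.\tag{3}$$

## 4 Entropy and Subset Sums in the Core

Fix a constant $K$, and let $J$ be the set of core jobs with $|\sigma_k|\le KN$. For $F\subseteq J$, let $F_e$ be its part on edge $e$. Let $J(S)$ be the part of $J$ on edges that meet $S\subseteq R$. We identify sets with their incidence vectors. The *trace* of $X$ on $F$ is $X\cap F$.

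For a job $k$ on $\{r,s\}$, $r<s$, put $w_k=(1,d_{rk},d_{sk})$ and $v_k=d_{rk}\mathbf 1_r-d_{sk}\mathbf 1_s$. For $p\in[0,1]^F$ define
$$W_ep=\sum_{k\in F_e}p_kw_k,\quad Vp=\sum_{k\in F}p_kv_k,\quad H_e(p)=\sum_{k\in F_e}H(p_k),\quad H(p;S)=\sum_{e\cap S\ne\emptyset}H_e(p),$$
where $H$ is the binary entropy function with natural logarithms. The maps $W_e$ and $V$ extend linearly, and $V_Sp$ denotes the coordinates of $Vp$ in $S$.

A vector $p\in[0,1]^J$ represents the point of $P$ that sends the fraction $p_k$ of job $k$ to $r$ and the rest to $s$, and agrees with $x^\circ$ outside $J$. The set $X^\circ=\{k\in J:\sigma_k<0\}$ represents $x^\circ$. The point $p$ has slack $t-V(p-X^\circ)$ and reduced cost $\sigma^\top(p-X^\circ)/n$.

### 4.1 Regularity

**Lemma 1.** *Fix $h,\gamma>0$, and let $\beta=1/(2\omega hN)$. There is $c>0$ such that w.o.p. the core has $O(N^4)$ jobs, $|J|=O(N)$, and the following hold on every edge $e$.*

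*(a) Summed over the core jobs on $e$, both $\ln(1+e^{-\beta|\sigma_k|})$ and $\beta|\sigma_k|/(1+e^{\beta|\sigma_k|})$ give $hN/2+O(N^{2/3})$.*

*(b) For all $\theta\in\mathbb R^3$ and $y\ge0$, at most $2\kappa y+N^{2/3}$ jobs of $J_e$ have $|\sigma_k+\theta^\top w_k|\le y$.*

*(c) For every $B\subseteq J_e$ with $|B|\ge\gamma N$, the set $\{W_ez:z\in[-1,1]^B\}$ contains $[-cN,cN]^3$.*

*Proof.* The size bounds and (a) follow from Bernstein's inequality for Poisson sums and from
$$\int_0^\infty\ln(1+e^{-y})\,dy=\int_0^\infty\frac{y\,dy}{1+e^y}=\frac{\pi^2}{12}.$$

(b) W.o.p. $|J_e|=2\kappa KN+O(N^{0.6})$. Given $|J_e|$, the jobs are independent, and each satisfies the inequality with probability at most $\min\{1,y/(KN)\}$. Slabs in $\mathbb R^3$ have finite VC dimension. By the inequality of Vapnik and Chervonenkis (1971), the probability that the count of some slab deviates from its mean by more than $N^{0.6}$ is at most $N^Ce^{-cN^{0.2}}$.

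(c) For a unit vector $\theta$ and small $\delta$, we have $\Pr(|\theta^\top w_k|\le2\delta)\le C\delta$. Take $\delta$ to be a small constant and apply Chernoff's bound on a net of constant size. W.o.p., for every unit $\theta$, fewer than $\gamma N/2$ jobs of $J_e$ have $|\theta^\top w_k|\le\delta$. The support function $\sum_{k\in B}|\theta^\top w_k|$ of the set in (c) is therefore at least $\delta\gamma N/2$. □

### 4.2 Many Solutions Force High Entropy

In Sections 4.2 and 4.3 we condition on the edges and the $\sigma_k$, with $|J|=O(N)$, so that only the weights are random.

Fix a nonempty $S\subseteq R$. For $X^0,\dots,X^j\subseteq J$, let $S_i$ be the set of agents $r\in S$ for which the trace of $X^i$ on $J(r)$ is outside the affine hull of the traces of $X^0,\dots,X^{i-1}$. Then
$$\Pr\big(|V_S(X^i-X^0)|\le\varepsilon\text{ for }i=1,\dots,j\big)\le C_j\,\varepsilon^{\sum_i|S_i|}.\tag{4}$$
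To see this, note that for each $r$ the coordinates $V_{\{r\}}(X^i-X^0)$ with $r\in S_i$ are linearly independent integer forms in the weights of agent $r$. Choose a nonsingular square submatrix for each $r$. At most $mj$ jobs are involved. Condition on the others, and use that the remaining weights have a bounded joint density with bounded support.

We also use that an affine space of dimension at most $j$ contains at most $2^j$ binary points (Odlyzko, 1988).

**Lemma 2.** *Fix $\delta,Q>0$ and $\bar\alpha\in[0,2]$, and let $\varepsilon=n^{-\bar\alpha}$. Let $\mu$ be a measure of mass at most one on the subsets of $J$, chosen independently of the weights. Suppose that for every $S'\subseteq S$, each trace on $J(S')$ has mass at most $\varepsilon^{|S'|}$. Then, with probability at least $1-n^{-Q}$, every cube $I\subset\mathbb R^S$ of side $\varepsilon$ satisfies $\mu\{X:V_SX\in I\}\le n^\delta\varepsilon^{|S|}$.*

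*Proof.* Given $X^0,\dots,X^{i-1}$, the sets $X^i$ with $S_i=S\setminus S'$ have at most $2^{jm}$ traces on $J(S')$. Their mass is at most $2^{jm}\varepsilon^{|S'|}$. By (4), the expected $\mu^{j+1}$-mass of the tuples whose sums lie in a common cube of side $\varepsilon$ is at most $C_j'\varepsilon^{j|S|}$.

This mass is at least the $(j+1)$st power of the largest mass of a cube. Markov's inequality bounds the failure probability by $C_j'n^{-\delta(j+1)}\varepsilon^{-|S|}$. Take $j$ large. □

**Lemma 3.** *Fix $\eta>0$. W.o.p. the following holds for every nonempty $S\subseteq R$ and every random subset $X$ of $J$, with any law. Suppose that $VX$ always lies in one cube of side $1/n$, and that for each $r\in S$ no trace on $J(r)$ has probability above $n^{-\eta}$. Then $p=\mathbb EX$ satisfies $H(p;S)\ge(|S|+\eta/4)N$.*

*Proof.* Let $1/\gamma$ be a large integer. For $q\in\{\gamma,2\gamma,\dots,1-\gamma\}^{J(S)}$, let $\mu_q$ be the product measure with mean $q$. Let $\mathcal A_q$ be the family of subsets of $J(S)$ with $\mu_q$-probability at least $n^{-|S|-\eta/2}$. Then $|\mathcal A_q|\le n^{|S|+\eta/2}$, and there are $n^{O(1)}$ vectors $q$.

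Call a tuple in $\mathcal A_q^{j+1}$ *special* if every $S_i$ equals $S$ and its sums $V_SX^i$ lie in a common cube of side $1/n$. By (4), the expected number of special tuples is at most $C_jn^{|S|+(j+1)\eta/2}$. For large fixed $j$, w.o.p. there are at most $n^{2(j+1)\eta/3}$ of them for every $q$.

Suppose that $X\cap J(S)\in\mathcal A_q$ with probability at least $n^{-\eta/4}$, and condition on this event. Each trace on $J(r)$, $r\in S$, now has probability at most $n^{-3\eta/4}$. Hence $j+1$ independent copies of $X\cap J(S)$ form a special tuple with probability at least $1/2$, while each single tuple has probability at most $n^{-3(j+1)\eta/4}$. This contradicts the bound on special tuples.

It follows that $\mathbb E[-\ln\mu_q(X\cap J(S))]\ge(|S|+\eta/2-o(1))N$. For $q$ nearest to $p$ and $\gamma$ small enough, the left side is at most $H(p;S)+\eta N/8$. □

### 4.3 High Entropy Produces Solutions

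The converse must hold for all subsets of $J$ at once, since a tree may leave any subset free. We therefore need failure probabilities below any prescribed power of $1/n$.

Let $A$ be a set of edges that covers $S$. On each edge of $A$, fix $2\lceil\gamma N\rceil$ disjoint pairs $(k,k')$ of jobs. Half of them are *sign pairs*, each with the vector $\chi=(v_k-v_{k'})_S/2$. The others are *spare pairs*. For $i\le\lceil\gamma N\rceil$, let $\zeta_i$ be the sum of $(v_k-v_{k'})_S$ over the $i$th spare pairs of all edges of $A$.

**Lemma 4.** *For all $\gamma,Q,C_0>0$ there is $\delta>0$ with the following property. Let $y\in\mathbb R^S$ and a measurable set $U\subseteq y+[-C_0,C_0]^S$ be fixed, with $\operatorname{vol}U\ge n^{-\delta}$. With probability at least $1-n^{-Q}$, there are an index $i$ and signs such that $y-\zeta_i-\sum_\chi\pm\chi\in U$.*

*Proof.* Let $G(x)$ be the average of $\mathbf 1_U(x-\sum\pm\chi)$ over all signs. Its Fourier transform is $\widehat{\mathbf 1_U}(\theta)\prod_\chi\cos(\theta^\top\chi)$.

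Let $I$ be a cube of constant size that contains $U$ and all possible values of $y-\zeta_i$. Choose a constant $\theta_0$ so small that $|\theta|\le\theta_0$ implies $|\theta^\top\chi|\le1$ and $|\theta^\top(x-x')|\le1$ for all $x,x'\in I$. Split $G=G_{\rm lo}+G_{\rm hi}$ according to whether $|\theta|\le\theta_0$. For $x\in I$,
$$G_{\rm lo}(x)=(2\pi)^{-|S|}\int_{|\theta|\le\theta_0}\prod_\chi\cos(\theta^\top\chi)\int_U\cos(\theta^\top(x-x'))\,dx'\,d\theta\ \ge\ cN^{-m}\operatorname{vol}U,$$
because the integrand is nonnegative and is bounded below by a constant when $|\theta|\le\theta_0/N$.

Now let $|\theta|>\theta_0$, and take an edge of $A$ that contains an agent with $|\theta_r|=|\theta|$. On this edge, $\theta^\top\chi/|\theta|$ has a bounded density with bounded support. Hence $\mathbb E\cos^{2j}(\theta^\top\chi)\to0$ as $j\to\infty$, uniformly in $\theta$. Fix $j$ such that $\mathbb E\prod_\chi\cos^{2j}(\theta^\top\chi)\le n^{-Q-2}$ for all these $\theta$. Plancherel's identity and Jensen's inequality give
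$$\mathbb E\big(\|G_{\rm hi}\|_2^2/\operatorname{vol}U\big)^j\le n^{-Q-2}.$$
So $\|G_{\rm hi}\|_2^2\le n^{-1/j}\operatorname{vol}U$ with probability at least $1-n^{-Q-1}$.

Put $\delta=1/(2j)$. The set $\{x\in I:G(x)=0\}$ then has volume at most $CN^{2m}n^{-\delta}$. The $\zeta_i$ are independent, with bounded densities on $\mathbb R^S$. All the points $y-\zeta_i$ fall into that set with probability at most $(CN^{2m}n^{-\delta})^{\gamma N}$. □

**Definition 2.** A vector $p\in[0,1]^F$, $F\subseteq J$, is *$(\bar\alpha,\eta)$-rich for $S$* if $H_e(p)\ge\eta N$ whenever $F_e\ne\emptyset$, and $H(p;S')\ge(\bar\alpha+\eta)|S'|N$ for all $S'\subseteq S$.

Since $|J|=O(N)$, there is then a constant $\eta_1>0$ such that every nonempty $F_e$ has at least $\eta_1N$ jobs with $p_k\in[\eta_1,1-\eta_1]$. We call these the *middle jobs*.

**Proposition 2.** *Fix $\bar\alpha\in[0,2]$ and $\eta,\gamma>0$. There is $c>0$ such that w.o.p. the following holds for all $F\subseteq J$, all nonempty $S$, all $p\in[0,1]^F$ that are $(\bar\alpha,\eta)$-rich for $S$, and all $a\in\mathbb R^F$. Let $y\in\mathbb R^S$ satisfy $|y-V_Sp|\le cN$. For each nonempty $F_e$, let $n_e$ be an integer within $cN$ of $\sum_{k\in F_e}p_k$. Then some $X\subseteq F$ satisfies*
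$$|X\cap F_e|=n_e\ \text{ for these }e,\qquad|V_SX-y|\le n^{-\bar\alpha},\qquad a^\top X\le a^\top p+\gamma\|a\|_1.$$

*Proof.* Let $\varepsilon=n^{-\bar\alpha}$ and $A=\{e:F_e\ne\emptyset\}$. Richness implies that $A$ covers $S$. We may assume $\|a\|_1=N$. Choose $\gamma_1$ small in terms of $\eta,\eta_1,\gamma$. Then choose $\gamma_2$ and $c$ small in terms of $\gamma_1$, with $1/\gamma_2$ an integer.

*Step 1: discretization.* On each edge of $A$, at least $\eta_1N/2$ middle jobs have $|a_k|\le2/\eta_1$. Among them choose disjoint sets $D_e$ and $B_e$ of sizes $\lceil\gamma_1N\rceil$ and $4\lceil\gamma_2N\rceil$. Divide $B_e$ into sign pairs and spare pairs in index order. The entries $|a_k|$ on all these sets add up to at most $\gamma N/4$.

Let $F'$ be the rest of $F$. On $F'$, round $p$ to a vector $q$ with entries in $\{\gamma_2,\dots,1-\gamma_2\}$, and round $a$ toward zero to a vector $\hat a$ with entries in $\gamma_2\mathbb Z$. Then $H(q;S')\ge(\bar\alpha+\eta/2)|S'|N$ for all $S'\subseteq S$. The data $(S,F',(B_e),q,\hat a)$ take $e^{O(N)}=n^{O(1)}$ values. We fix one value in Step 2 and take a union bound.

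*Step 2: covering a cube.* Let $\mathcal G$ be the family of sets $X'\subseteq F'$ such that $\hat a^\top X'\le\hat a^\top q+\gamma N/4$ and the trace on each edge $e$ has $\mu_q$-probability at most $\exp(-H_e(q)+N^{2/3})$. By Markov's inequality, the first condition has probability bounded away from zero. By Hoeffding's inequality, the second has probability $1-o(1)$. The restriction of $\mu_q$ to $\mathcal G$ satisfies the hypothesis of Lemma 2.

Now reveal the weights on $F'$. With $\mu_q$-probability $1-o(1)$, we have $|W_e(X'-q)|\le N^{2/3}$ for all $e$. By the pigeonhole principle, there is $\mathcal G'\subseteq\mathcal G$ of measure at least $N^{-3M}$ whose members satisfy these inequalities, have the same cardinality on each edge, and have vectors $W_eX'$ within distance one of each other.

Let $U$ be the set of points within $\varepsilon/2$ of $\{V_SX':X'\in\mathcal G'\}$. It has bounded diameter. Lemma 2 gives $\operatorname{vol}U\ge n^{-\delta}$ for any fixed $\delta>0$. The set $U$ does not depend on the weights in the $B_e$. Hence Lemma 4 applies to all points of $\varepsilon\mathbb Z^S$ within a fixed distance of $U$, and there are polynomially many of them. Taking $Q$ large, its conclusion holds w.o.p. for all these points and all data.

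*Step 3: moving the target to that cube.* Charge each coordinate of $y-V_Sp$ to one edge of $A$ containing that agent. This gives vectors $y_e\in\mathbb R^3$, with first coordinate $n_e$ and $|y_e-W_ep|\le cN$, such that $W_eX=y_e$ for all $e$ would imply $V_SX=y$.

Let $p^B$ equal $(\frac12,\frac12)$ on each sign pair and $(0,1)$ on each spare pair, and fix $X'_0\in\mathcal G'$. The vector $y_e-W_eX'_0-W_ep^B$ is within $(c+C\gamma_2)N+N^{2/3}$ of $W_e(p|_{D_e})$. By Lemma 1(c), it equals $W_ez$ for some $z\in[0,1]^{D_e}$.

A vertex of the set of such $z$ has at most three fractional entries, and their sum is an integer. Round them while preserving that sum. Over all edges, this gives a set $X''\subseteq\bigcup_eD_e$ such that $y-V_SX''-V_Sp^B$ lies within a distance of $U$ that depends only on $m$ and $\Omega$.

Apply Step 2 to the nearest point of $\varepsilon\mathbb Z^S$. Select one job from each sign pair according to its sign. Select $k$ from the $i$th spare pairs and $k'$ from the other spare pairs. Together with $X''$ and a suitable $X'\in\mathcal G'$, these jobs form a set $X$ with the required cardinalities and with $|V_SX-y|\le\varepsilon$. Finally, $a^\top(X-p)\le\gamma N/2+O(\gamma_2N)\le\gamma N$. □

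### 4.4 The Number of Good Assignments

Call $X\subseteq J$ *tight* if $|X\cap J_e|=|X^\circ\cap J_e|$ for all $e$ and its slack lies in $[1/n,2/n]^m$. Tight sets are feasible assignments, and they all have the count vector $\nu^\circ$ of $x^\circ$. By (1), the excess of a tight set is $\sigma^\top(X-X^\circ)/(\omega N^2)+o(1)$.

**Proposition 3.** *(a) Fix $h>2/(m-1)$ and $\xi>0$. If $K$ is large enough, then w.o.p., for every $|t|\le N_0$, there are at least $n^{Mh-m-\xi}$ tight sets of excess at most $Mh^2+\xi$.*

*(b) The excess of $z^*$ tends to $\Gamma$ in probability, and that of $z_g$ tends to $g\Gamma$.*

*Proof.* (a) Let $\eta$ be small, $\beta=1/(2\omega hN)$, and $p_k=1/(1+e^{\beta\sigma_k})$ for $k\in J$. The entropy $H(p_k)$ is the sum of the two terms in Lemma 1(a). That computation, restricted to $J$ with $K$ large, gives w.o.p.
$$H_e(p)\ge(h-\eta)N,\qquad\sigma^\top(p-X^\circ)\le(Mh^2+o(1))\,\omega N^2.$$
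The vector $W_e(p-X^\circ)$ has mean zero by the symmetry $\sigma\mapsto-\sigma$, so w.o.p. it is $O(N^{2/3})$.

Choose $F\subseteq J$ with $H_e(p|_F)=(2/(m-1)+4\eta)N+O(1)$ on each edge. At least $|S'|(m-1)/2$ edges meet a set $S'$, so $p|_F$ is $(1+\eta/2,\eta/2)$-rich for $R$.

Draw $X'\subseteq J\setminus F$ from the product measure with mean $p$. With probability at least $1/2$, the vectors $W_eX'$, the number $\sigma^\top X'/N$ and the logarithm of the probability of $X'$ are all within $N^{2/3}$ of their means. Hence at least $n^{Mh-m-O(\eta)}$ sets $X'$ have these properties.

For each of them, the cardinalities and the sum on $F$ that would give a tight set with all slacks equal to $3/(2n)$ are within $o(N)$ of those of $p|_F$. Proposition 2, with $a=\sigma|_F$ and small $\gamma$, completes $X'$ to a tight set of the required excess.

(b) Part (a) bounds the excess of $z^*$ by $\Gamma+o(1)$, since $M(2/(m-1))^2=\Gamma$.

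Conversely, let $h<2/(m-1)$. By (3), a feasible assignment of excess at most $Mh^2$ moves a set $Y$ of core jobs to their second-best agents, with $\sum_{k\in Y}|\sigma_k|\le\omega Mh^2N^2$. By Lemma 1(a), the number of such sets is at most
$$e^{\beta\omega Mh^2N^2}\prod_k(1+e^{-\beta|\sigma_k|})=n^{Mh+o(1)}.$$
For each $Y$, (3) confines $t$ to a cube of side $CN^2/n$. Since $Mh<m$, these cubes have negligible total volume. □

## 5 The Lower Bound

### 5.1 Rich Points Satisfy All Cuts

**Lemma 5.** *Fix $\eta,\zeta\in(0,1)$. W.o.p. the following holds for all $F\subseteq J$, all nonempty $S$, and all $p\in[\zeta,1-\zeta]^F$ that are $(\alpha,\eta)$-rich for $S$ and have integer sums on all edges. Let $a\in\mathbb Z^F$ with $\|a\|_\infty\le2\Delta$. Suppose that $a^\top X\ge a_0$ for every $X\subseteq F$ that has the same edge sums as $p$ and satisfies $V_SX\le V_Sp+\mathbf 1/n$. Then $a^\top p\ge a_0$.*

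*Proof.* Write $a=\tilde a+V_S^\top\theta+a'$, where $a'$ is constant on each edge and $\|\tilde a\|_1$ is as small as possible. By linear programming duality, some $z$ with $|z|\le1$ has $V_Sz=0$, zero edge sums, and $\tilde a^\top z=\|\tilde a\|_1$.

For a small constant $\gamma$, the vector $p-2\gamma z$ lies in $[0,1]^F$ and is $(\alpha+\eta/3,\eta/3)$-rich for $S$. Put $\varepsilon=n^{-\alpha-\eta/3}$, and apply Proposition 2 to this vector and to $\tilde a$. For every $y$ with $|y|\le cN$, we obtain a set $X_y$ with the edge sums of $p$ such that $|V_S(X_y-p)-y|\le\varepsilon$ and
$$a^\top(X_y-p)\le-\gamma\|\tilde a\|_1+\theta^\top V_S(X_y-p).\tag{5}$$

If $\alpha=1$, take $y_r=-\varepsilon\operatorname{sign}\theta_r$. Then (5) is nonpositive, and the hypothesis applies to $X_y$ because $2\varepsilon\le1/n$.

If $\alpha<1$, take $y=-\varepsilon\mathbf 1$, so that the hypothesis again applies to $X_y$. Choose $r$ with $|\theta_r|=|\theta|$. Comparing $X_y$ with $X_{y+\mathbf 1_r}$ gives
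$$(1-2m\varepsilon)|\theta|\le\|a\|_1+\|\tilde a\|_1=O(N\Delta),$$
so $\varepsilon|\theta|=o(1)$. If $\|\tilde a\|_1\ge1/4$, then (5) is negative and we are done.

Suppose that $\|\tilde a\|_1<1/4$. If $|\theta|\ge N^{-1/2}$, put $y'=y+\mathbf 1_r/(2\theta_r)$. The integer $a^\top(X_{y'}-X_y)$ is then within $1/4+o(1)$ of $1/2$, which is impossible. Hence $|\theta|<N^{-1/2}$. Two entries of $a$ on the same edge now differ by less than one, so they are equal. Therefore $a^\top p=a^\top X_y\ge a_0$. □

### 5.2 Exchanging Entropy for Cost

**Lemma 6.** *Suppose that Lemma 1(b) holds. Let $F\subseteq J_e$, let $\bar p\in[0,1]^F$ have entropy $H_e(\bar p)=hN$, and let $0\le h'\le h$. Then some $p\in[0,1]^F$ satisfies*
$$W_ep=W_e\bar p,\qquad H_e(p)\ge h'N,\qquad\sigma^\top(\bar p-p)\ge\omega(h^2-h'^2)N^2-O(N^{5/3}).$$

*Proof.* The set $\{p:H_e(p)\ge h'N\}$ is compact and convex. By the minimax theorem, we may dualize the equations $W_ep=W_e\bar p$. It then suffices to prove the claim without them, uniformly for all costs $\sigma'_k=\sigma_k+\theta^\top w_k$.

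Let $\mathcal C(y)=\min\{\sigma'^\top p:H_e(p)\ge y\}$, a convex nondecreasing function. For $\beta>0$, the vector with entries $1/(1+e^{\beta\sigma'_k})$ minimizes $\sigma'^\top p-H_e(p)/\beta$. Thus $1/\beta$ is a subgradient of $\mathcal C$ at the entropy $y_\beta$ of this vector. By Lemma 1(b),
$$y_\beta\le2\kappa\int_0^\infty H\Big(\frac1{1+e^{\beta x}}\Big)dx+N^{2/3}=\frac1{2\omega\beta}+N^{2/3}.$$
By continuity, $y_\beta$ takes every value strictly between $N^{2/3}$ and $|F|\ln2$. Hence $\mathcal C'(y)\ge2\omega(y-N^{2/3})$ almost everywhere. Integrate from $h'N$ to $hN$, and use $\sigma'^\top\bar p\ge\mathcal C(hN)$. □

For single-agent cuts, the entropy on an edge serves both of its agents. The next lemma bounds the resulting saving for any pattern of free jobs. It is the source of the constant $\sqrt7/2$.

**Lemma 7.** *Let $h\ge0$ be a vector on the pairs of a nonempty finite set $T$, with $\sum_{e\cap S\ne\emptyset}h_e\ge|S|$ for all $S\subseteq T$. Then there is $\hat h$ with $0\le\hat h\le h$,*
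$$\sum_{e\ni r}\hat h_e\ge1\quad(r\in T),\qquad\sum_e(h_e^2-\hat h_e^2)\ge\tfrac32.$$

*Proof.* The vector $h$ satisfies the degree constraints. Minimize $\sum\hat h_e^2$ subject to them and to $0\le\hat h\le h$, and dualize the degree constraints with multipliers $2y_r\ge0$. With $Y_e=y_r+y_s$ for $e=\{r,s\}$, it suffices to show that
$$\Psi=\sum_e\big(2h_eY_e+(h_e-Y_e)_+^2\big)-2\sum_ry_r\ge\tfrac32\qquad\text{for all }y\ge0.$$

Choose $Z>0$ with $\sum_r(Z-2y_r)_+=1$, and put $Z_e=\max\{Z,y_r,y_s\}$. We have
$$2h_eY_e+(h_e-Y_e)_+^2\ \ge\ 2h_eZ_e-(Z^2-Y_e^2)_+.$$
This is clear if $Z\le Y_e$. Otherwise $Z_e=Z$, and it follows from $x_+^2\ge2\theta x-\theta^2$ with $\theta=Z-Y_e$.

Integrating the hypothesis over the upper level sets of $r\mapsto\max\{Z,y_r\}$ gives $\sum_eh_eZ_e\ge\sum_r\max\{Z,y_r\}$. Therefore
$$\Psi\ge2\sum_r(Z-y_r)_+-\sum_e(Z^2-Y_e^2)_+.\tag{6}$$

Call $r$ *low* if $q_r=Z-2y_r>0$, and *high* otherwise. The $q_r$ of the low elements sum to one. A pair of high elements contributes nothing to (6).

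Let $s$ be high and $z=(Z-y_s)_+$, so that $z\le Z/2$. For low $r$,
$$(Z^2-Y_{\{r,s\}}^2)_+\le2Z(z-y_r)_+\le2zq_r.$$
Summed over $r$, these pairs cost at most the term $2z$ of $s$. So we may delete the high elements from (6).

For low elements, $2(Z-y_r)=Z+q_r$ and $Z^2-Y_e^2=Z(q_r+q_s)-(q_r+q_s)^2/4$. What remains of (6) is
$$1+Z+\sum_{r<s}\frac{(q_r+q_s)^2}4\ \ge\ 1+Z+\frac{1-\sum_rq_r^2}2\ \ge\ \frac32,$$
since $\sum_rq_r^2\le\max_rq_r\le Z$. □

### 5.3 A Leaf Contains Few Good Assignments

**Proposition 4.** *Fix $K$, $G$ and $\xi\in(0,1)$. W.o.p. the following holds for every $t$ and every face $\Phi$. If $\Phi$ contains more than $n^\xi$ tight sets of excess at most $G$, then $z(\Phi,\nu^\circ)$ has excess at most $G-2(1-\varphi)+\xi$.*

*Proof.* Put $\eta=\xi/M$ and $\eta'=\eta/(4m)$.

*Step 1: freezing.* Start with the given family of tight sets. While some unfrozen edge has a trace shared by at least an $n^{-\eta}$ fraction of the family, keep only the sets with that trace and freeze the edge. More than one set survives, so the set $A$ of unfrozen edges is nonempty.

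Let $T$ be the set of agents covered by $A$, let $\bar p$ be the average of the surviving sets, and let $F=\{k:0<\bar p_k<1\}$. Jobs outside $F$ keep their common assignment from now on. Every point of $[0,1]^F$ then represents a point of $\Phi$.

Let $h_e=H_e(\bar p)/N$. For $e\in A$, the random trace on $e$ has entropy at least $\eta N$, so $h_e\ge\eta$ by subadditivity. Lemma 3 gives
$$\sum_{e\cap S\ne\emptyset}h_e\ge(1+\eta')|S|\qquad(S\subseteq T).$$
In particular, $\sum_eh_e^2\ge|T|^2/\binom{|T|}2\ge2$.

*Step 2: lowering the entropy.* For joint cuts, put $\hat h=h$. For single-agent cuts, apply Lemma 7 to $h/(1+\eta')$ and multiply the result by $1+\eta'$ to obtain $\hat h$. In the first case,
$$\sum_e(h_e^2-\alpha^2\hat h_e^2)\ge2(1-\alpha^2).$$
In the second case, the same sum is at least $2(1-\alpha^2)+\frac32\alpha^2$. Both bounds equal $2(1-\varphi)$.

Apply Lemma 6 on each $e\in A$ with $h'_e=\max\{\alpha\hat h_e,\eta'\}$. The resulting vector $p'$ has the same $W_e$ as $\bar p$. Its excess is lower by at least $2(1-\varphi)-M\eta'^2-o(1)$.

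Put $\eta''=\alpha\eta'$ if $\alpha>0$, and $\eta''=\eta'/2$ if $\alpha=0$. For joint cuts, $p'$ is $(\alpha,\eta'')$-rich for $T$. For single-agent cuts, it is $(\alpha,\eta'')$-rich for each singleton of $T$.

*Step 3: leaving the boundary.* Replace $p'$ by $(1-2\zeta)p'+\zeta\mathbf 1$ on $F$. This changes each $W_e$ by $O(\zeta N)$. By Lemma 1(c), changes of size $O(\zeta)$ on the middle jobs restore the $W_e$. For a small constant $\zeta$, we obtain $p\in[\zeta,1-\zeta]^F$ that is $(\alpha,\eta''/2)$-rich for the same sets and has excess at most $G-2(1-\varphi)+\xi$.

*Step 4: feasibility.* The point $p$ lies in $\Phi$ and has the counts and loads of $\bar p$. These loads are averages of feasible loads at the levels $\nu^\circ_r$, so they respect the exact level capacities. Each slack is at least $1/n$.

A cut restricts to an inequality on $F$ with integer coefficients of size at most $2\Delta$. Every $X\subseteq F$ with the edge sums of $p$ gives an assignment in $\Phi$ with count vector $\nu^\circ$ that respects the capacities outside $T$. If also $V_SX\le V_Sp+\mathbf 1/n$, it respects those of $S$.

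Lemma 5 therefore shows that $p$ satisfies every joint cut (take $S=T$), or every cut of an agent $r\in T$ (take $S=\{r\}$). A cut of an agent outside $T$ holds for all sets with the edge sums of $p$, and $p$ is a convex combination of these. Hence $p$ is feasible for $z(\Phi,\nu^\circ)$. □

*Proof of the lower bound in Theorem 1.* We may assume $\tau m>1$. For small $\xi$, put $G=g\Gamma+2(1-\varphi)-2\xi$, and define $h$ by $Mh^2=G-\xi$. As $\xi\to0$,
$$Mh\to\sqrt{(1+g-\varphi)m^2-(1-\varphi)m}\ \ge\ (1+\tau)m-0.6,$$
where we used $g>\varphi$ and $m\ge2$. In particular, $Mh>m$ for small $\xi$.

Proposition 3(a) gives $n^{Mh-m-\xi}$ tight sets of excess at most $G$. By Proposition 4, if a face contains more than $n^\xi$ of them, then $z(\Phi,\nu^\circ)$ has excess at most $g\Gamma-\xi$. By Proposition 3(b), this value is below $z_g$. Hence $T_{\min}\ge n^{Mh-m-2\xi}\ge n^{\tau m-1}$. □

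## 6 The Upper Bound

Call a node of the lexicographic tree *open* if its bound is below $z_g$. A node with all variables fixed is not open, so $T_{\rm lex}$ is one more than the number of open nodes. Fix a small $\eta>0$, with $\eta<\alpha$ if $\alpha>0$.

Consider a depth at which the variables of agents $1,\dots,j-1$ are fixed and those of agent $j$ are being fixed. Let $R'=\{j+1,\dots,m\}$, $m'=m-j$ and $M'=\binom{m'}2$. A core job is *decided* if the variable of one of its two agents is fixed, and *free* otherwise. Over all depths there are $O(N^4)$ possibilities for $j$ and the set of decided jobs.

*Step 1: encoding an open node.* The relaxation of an open node contains a point $x$ of excess at most $g\Gamma+\eta$. Let $Y$ be the set of decided jobs that have a fixed variable different from its value in $x^\circ$.

By (3), no expensive variable is fixed to one, and no job has all its inexpensive variables fixed to zero. Thus all fixed variables agree with the assignment that moves the jobs of $Y$ to their second-best agents. In particular, the depth and $Y$ determine the node. Write $t(Y)$ for the slack of that assignment. The difference $t(Y)-t$ depends only on $Y$ and the core. By (3),
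$$|t_r(Y)|\le CN^2/n\qquad(r<j).\tag{7}$$

For a core job $k$, let $\pi_k(x)$ be the fraction that $x$ does not send to its best agent. Define $h_e\ge0$ by
$$\omega h_e^2N^2=\sum_{k\text{ on }e}|\sigma_k|\pi_k(x),$$
so that $\sum_eh_e^2\le g\Gamma+\eta$. Round $h_e$ up to a positive multiple $\hat h_e$ of $\eta$, put $\beta_e=1/(2\omega\hat h_eN)$, and define the *length* of job $k$ on $e$ by
$$\ell_k(\pi)=\beta_e|\sigma_k|\pi+\ln(1+e^{-\beta_e|\sigma_k|}).$$
Since $e^{-\ell_k(0)}+e^{-\ell_k(1)}=1$, at most $e^y$ binary vectors on any given set of jobs have total length at most $y$.

Let $f_eN$ be the total length of the incidence vector of $Y$ on the decided jobs of $e$. Let $f'_eN$ be the total length of $\pi(x)$ on the free jobs of $e$. Round $f_e$ and $f'_e$ up to multiples of $\eta$. Since $\pi_k(x)=1$ on $Y$, Lemma 1(a) gives $f_e+f'_e\le h_e+4\eta$. Also $f_e=0$ for $e\subseteq R'$. By the Cauchy–Schwarz inequality,
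$$\sum_e(f_e+\sqrt\varphi f'_e)\le\sqrt{g\Gamma\big(M-(1-\varphi)M'\big)}+O(\eta).\tag{8}$$
There are $O(1)$ *types* $(\hat h,f,f')$. Given the type and the decided jobs, there are at most $n^{\sum_ef_e}$ candidates for $Y$.

*Step 2: what the cuts enforce.* This step is used only if $\alpha>0$ and $R'\ne\emptyset$. Let $S=R'$ for joint cuts, and let $S$ be any singleton of $R'$ for single-agent cuts. Let $F$ be the set of free jobs on edges that meet $S$, and put
$$\Theta=\Big(\eta+\sum_{e\cap S\ne\emptyset}f'_e\Big)N.$$
We claim that some $Y'\subseteq F$, of total length at most $\Theta$ on $F$, satisfies
$$|t_r(Y\cup Y')|\le n^{\eta-\alpha}\qquad(r\in S).\tag{9}$$

Suppose not. Then every assignment $x'$ of the node that respects the capacities of $S$ satisfies
$$\sum_{k\in F}\ell_k(\pi_k(x'))+\Theta\sum_{\text{expensive}}x'_{rk}+\Theta n^{\alpha-\eta}\sum_{r\in S}s_r(x')\ \ge\ \Theta.\tag{10}$$
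Indeed, all three terms are nonnegative. If $x'$ uses no expensive variable, then either the length of its moved set in $F$ exceeds $\Theta$, or one of its slacks in $S$ exceeds $n^{\eta-\alpha}$.

Use the assignment equations to eliminate the variable of each job's best agent from (10). Multiply by $N^5$ and round all coefficients up. The result is valid because the variables are nonnegative. Its coefficients are integers of size at most $n^{\alpha-\eta/2}\le\Delta$, so it is a cut.

At $x$, the first term of (10) is at most $\Theta-\eta N$, and the other two are $o(1)$ by (3). The variables that were not eliminated sum to $O(N^4)$ at $x$, so rounding adds only $o(1)$ on the scale of (10). Thus $x$ violates the cut, a contradiction.

*Step 3: counting.* Fix $j$, the decided jobs, a type satisfying (8), and a candidate $Y$. We bound the volume of the vectors $|t|\le N_0$ that pass the tests (7) and (9). The tests concern disjoint coordinates of $t$.

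Test (7) contributes a factor $n^{-(j-1)+o(1)}$. Each test (9) contributes at most
$$n^{O(\eta)}\min\Big\{1,\ n^{\sum_{e\cap S\ne\emptyset}f'_e-\alpha|S|}\Big\}.$$
Use $\min\{1,y\}\le y^\vartheta$, with $\vartheta=\alpha$ for joint cuts and $\vartheta=\alpha/4$ for single-agent cuts. Each edge meets at most two singletons. In both cases, the tests (9) together contribute at most
$$n^{\sqrt\varphi\sum_ef'_e-\varphi m'+O(\eta)}.$$
This bound also holds, with no test, if $\alpha=0$ or $R'=\emptyset$.

Sum over the candidates, use (8), and put $v=\sqrt{\Gamma M'}$. The integral over $t$ of the number of candidates that pass is at most $n^{E_j+O(\eta)}$, where
$$E_j=\sqrt{g\big(m^2-(1-\varphi)v^2\big)}+(1-\varphi)m'-m+1.$$
By Markov's inequality, outside a set of vectors $t$ of negligible volume, at most $n^{E_j+O(\eta)}$ candidates pass, for all types and depths simultaneously. The tests depend only on the core and $t$, so Proposition 1 applies.

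*Step 4: the exponent.* Since $v^2\ge m'(m'-1)$, we have $m'\le v+1$, with equality only if $v=0$. By the Cauchy–Schwarz inequality,
$$\sqrt{g\big(m^2-(1-\varphi)v^2\big)}+(1-\varphi)v\le m\sqrt{1+g-\varphi},$$
and this is strict if $v=0$. Hence $E_j<\tau m+2$ for every $j$. There are $mn$ depths, so $T_{\rm lex}\le n^{\tau m+3}$ for small $\eta$ and large $n$. This completes the proof of Theorem 1. □

## 7 Conclusions

In the model of Assumption 1, with branching on variables and counts, the single number $\varphi$ determines the leading term of the tree-size exponent. Cardinality indexing has $\varphi=0$, and small-coefficient inequalities do not change this, however many agents they couple. Dantzig–Wolfe decomposition has $\varphi=1/4$. Level hulls therefore need coefficients of polynomial size to improve the leading term. No adaptive choice of branching variables improves on the agent-by-agent order by more than a factor $n^4$.

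The result has limits. The two bounds differ by that factor, so the theorem separates formulations only when $m$ is large, and it does not exclude a gain of a fixed power of $n$ from cardinality indexing. It concerns real weights, many jobs per agent and the number of leaves. It makes no prediction about running times or about the benchmarks with small integer weights. Cuts that use an objective cutoff and branching on general disjunctions are not covered.

Three questions remain open: the exact exponent for each fixed $m$, the corresponding law for integer weights in a bounded range, and the effect of branching on the counts of arbitrary subsets of jobs.
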